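# Causal-State Dimension and Blind Construction of Nearly Memory-Optimal Predictors for Ergodic Sources of Finite Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory it takes to predict a stationary ergodic sequence of finite rank over a finite alphabet. This class includes every irreducible finite hidden Markov model. We prove that the distribution of the causal states is exact dimensional, and give a formula for its dimension $D$ in terms of Lyapunov exponents and mutual informations. If word probabilities are rational, or the update operators invertible, then either $D>0$ or the statistical complexity is finite. We then describe an algorithm which builds a finite recursive predictor from one sample path. Its mean total-variation error is at most $\delta$, and the entropy of its state is $(D+o(1))\log(1/\delta)$, within an additive $O(\log\log(1/\delta))$ of the least possible. It runs in linear time, and needs a sample polynomial in $1/\delta$, with a source-dependent exponent. Finally, we bound the memory needed by recursive variable-length Markov models, which can be larger by an arbitrary factor.

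## 1 Introduction

The causal states of a process are the smallest summary of its past which loses nothing about its future [1, 2]. Shalizi and Shalizi [3] showed how to estimate them from data, assuming that there are finitely many, and that each can be identified from a finite word. But even a two-state hidden Markov model (HMM) can have uncountably many causal states [4, 5]. Exact prediction then takes infinite memory, and the questions become how fast memory must grow with accuracy, and whether that rate can be reached blindly. The rate has been expected to be a fractal dimension [6, 7, 8].

We answer both questions for all ergodic sources of finite rank, with no positivity, synchronization or separation conditions. Theorem 1 shows that the dimension exists and gives its value. Theorem 2 characterizes the sources with countably many causal states. For rational or invertible sources, it shows that all the others have positive dimension. Theorem 3 shows that the dimension governs the state entropy of recursive predictors under total-variation error, and that a simple merging algorithm attains it. Constants denoted $C$ depend only on the source, $\asymp$ means equality up to such constants, and logarithms are natural.

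## 2 The Geometry of Optimal Predictors

Let $(X_t)_{t\in\mathbb Z}$ be stationary and ergodic, on an alphabet $\mathcal A$ of size $k\ge2$, with entropy rate $h$. Write $P(x)$ for the probability of the word $x$. Let $W$ be the span of the functions $y\mapsto P(xy)$, as $x$ ranges over all words. The *rank* is $d=\dim W$, and by a *source* we always mean such a process with $d<\infty$. Besides HMMs, this covers ergodic observable operator models [9], linear predictive state representations without controls [10], and repeated measurements of finite-dimensional quantum systems [11].

Fix a Euclidean norm on $W$. Elements of $W$ are signed measures on futures, $f$ having total mass $f(\emptyset)$. Since $P(xy)\le P(y)$, every $f\in W$ satisfies
$$|f|\le C\|f\|\,P. \tag{1}$$
The probability measures in $W$ form a compact convex set $\mathcal K$, which contains $P$ and each $P^x=P(x\,\cdot)/P(x)$. The *update operators* act on the right, by $(fT_x)(y)=f(xy)$, so that $T_{xy}=T_xT_y$.

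The *causal state* $S_t\in\mathcal K$ is the conditional law of $X_{t+1}^\infty$ given $X_{-\infty}^t$. It is the almost-sure limit of $P^{X_{t-j}^t}$, and $S_t\propto S_{t-1}T_{X_t}$. Call its distribution $\nu$. The support of $\nu$ spans $W$, since every $P^x$ is a conditional mean of $S_0$. The *statistical complexity* $C_\mu$ is the entropy of $S_0$, taken to be infinite unless $\nu$ is discrete. We write $[f]_\delta$ for the cell containing $f$ in a cubical grid of mesh $\delta$, and $H_\delta=H([S_0]_\delta)$.

Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $T_x$ (with $\sigma_2=0$ if $d=1$), and put $\Delta(x)=\sigma_1\sigma_2/P(x)^2$. We need a forgetting estimate. Its last step is borrowed from [11]; see [12] for a version for path-mergeable HMMs.

**Lemma 1.** *There is a $\rho<1$ such that, for words $x$ of length $j$ and positive probability,*

(a) $\|T_x\|\asymp P(x)$;

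(b) $\mathbb E\big[\|S_0-P^x\|\,\big|\,X_{-j+1}^0=x\big]\asymp\Delta(x)$;

(c) $\mathbb E\,\Delta(X_1^j)\le C\rho^j$.

*Proof.* Part (a) follows from (1) and $(PT_x)(\emptyset)=P(x)$.

For (b), define $fL_x=fT_x-f(x)P^x$. Given $x$, the state $S_{-j}$ has law $\nu(df)f(x)/P(x)$. So the expectation equals $P(x)^{-1}\int\|fL_x\|\,\nu(df)$, and this is $\asymp\|L_x\|/P(x)$ because $\nu$ spans $W$. As $T_x-L_x$ has rank one, $\sigma_2\le\|L_x\|$. Conversely, $fL_x$ has mass 0 and $P^x$ has mass 1, so
$$\|fL_x\|\le C\|fL_x\wedge P^x\|=C\|fT_x\wedge PT_x\|/P(x)\le C\sigma_2\|f\|.$$
With (a), this proves (b).

By (b) and martingale convergence, $\mathbb E\,\Delta(X_1^j)^{1/2}\to0$. This quantity equals $\sum_{|x|=j}\|\wedge^2T_x\|^{1/2}$, which is submultiplicative in $j$, so it decays exponentially. Since $\Delta$ is bounded, (c) follows. ∎

### 2.1 The Dimension Formula

The formula is obtained by conditioning on the future. Let $\mathcal G_t=\sigma(X_{t+1}^\infty)$, and define the linear functional
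$$\xi_t(f)=\frac{df}{dP}(X_{t+1}^\infty)=\lim_{j}\frac{f(X_{t+1}^{t+j})}{P(X_{t+1}^{t+j})}.$$
By (1), $\|\xi_t\|\le C$. Also $\xi_t(P)=1$, and $\xi_t(S_t)>0$ almost surely, since the future is drawn from $S_t$. Set $\hat S_t=S_t/\xi_t(S_t)$ and $M_j=T_{X_1^j}/P(X_1^j)$. From the definition,
$$\xi_j(fM_j)=\beta_j\,\xi_0(f),\qquad \beta_j=P(X_1^j\mid\mathcal G_j)/P(X_1^j). \tag{2}$$
As $\beta_j$ is a likelihood ratio, $\Pr(\beta_j\le z)\le z$. Hence, almost surely, $\beta_j\ge j^{-2}$ for all large $j$.

We use Oseledets' theorem for possibly singular matrices [13], together with $P(X_1^j)=e^{-hj+o(j)}$ and Lemma 1(a). It provides constants $0=\chi_0<\chi_1<\dots<\chi_s<\chi_{s+1}=\infty$, and $\mathcal G_0$-measurable subspaces $W=V_0\supset V_1\supset\dots\supset V_{s+1}$ of constant dimensions, such that almost surely:

- $\|vM_j\|=e^{-\chi_ij+o(j)}$ for $v\in V_i\setminus V_{i+1}$, $i\le s$. On $V_{s+1}$, which may be $\{0\}$, decay is faster than exponential.
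- The singular values of $M_j$ have these rates, with matching multiplicities, and the corresponding subspaces converge. In particular, $\|vM_j\|\ge e^{-\chi_ij-o(j)}\|v\|$ uniformly over $v\perp V_{i+1}$.

By Lemma 1(c) and Borel–Cantelli, $V_1$ has codimension one. If $\xi_0(f)\ne0$ then $fM_j$ does not decay, so $V_1=\ker\xi_0$.

Write $V_i(t)$ for these subspaces at time $t$. Let $Y^i_t$ be the orthogonal projection of $\hat S_t-P$ onto $V_{i+1}(t)^\perp$. Given the future, it records the part of the state whose influence decays no faster than $e^{-\chi_ij}$. Note that $Y^0_t=0$. Since $V_{i+1}(t)$ is the preimage of $V_{i+1}(t+1)$ under $T_{X_{t+1}}$, that operator induces an isomorphism of the quotient spaces. Therefore
$$\sigma(Y^i_t,\mathcal G_t)=\sigma(Y^i_{t'},\mathcal G_t)\quad\text{for } t\le t'. \tag{3}$$
Define
$$\kappa_i=I(X_0;Y_0^i\mid\mathcal G_0),\qquad 0=\kappa_0\le\kappa_1\le\dots\le\kappa_s\le h .$$

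**Theorem 1.** *For every source, $\nu$ is exact dimensional. That is, almost surely,*
$$\lim_{\delta\to0}\frac{\log\nu\{f:\|f-S_0\|\le\delta\}}{\log\delta}=D,\qquad\text{where}\quad D=\sum_{i=1}^s\frac{\kappa_i-\kappa_{i-1}}{\chi_i}.$$
*Moreover, $H_\delta/\log(1/\delta)\to D$.*

We first work out what a later state reveals about an earlier one. Put $F_j(g)=gM_j/(gM_j)(\emptyset)$, or $0$ if this is undefined, so that $S_j=F_j(\hat S_0)$.

**Lemma 2.** (a) *If $\chi<\chi_{i+1}$, then almost surely $\|S_j-F_j(P+Y^i_0)\|\le e^{-\chi j}$ for all large $j$.*

(b) *If $i\ge1$ and $\chi>\chi_i$, there are $\mathcal G_0$-measurable maps $\psi_j:W\to W$ such that, almost surely,*
$$\sup\{\|\psi_j(z)-Y^i_0\|:\ \|z-S_j\|\le e^{-\chi j}\}\to0 .$$

*Proof.* Let $\mathcal E_j=\{P+v: v\in V_1,\ \|v\|\le j\}$. For large $j$, it contains $\hat S_0$ and $P+Y^i_0$. Uniformly on $\mathcal E_j$ we have $gM_j=PM_j+o(1)$, where $PM_j\in\mathcal K$. So $(gM_j)(\emptyset)\to1$ and $F_j$ is bounded there.

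Take $f,g\in\mathcal E_j$ and let $y=(f-g)M_j$. Then
$$F_jf-F_jg=y'/(fM_j)(\emptyset),\qquad y'=y-y(\emptyset)F_jg .$$
By (2), $\xi_j(y)=0$ and $\xi_j(F_jg)=\beta_j/(gM_j)(\emptyset)$. Applying $\xi_j$ to $y'$ gives $|y(\emptyset)|\le C\|y'\|/\beta_j$. Thus, for large $j$,
$$C^{-1}j^{-2}\|(f-g)M_j\|\le\|F_jf-F_jg\|\le C\|(f-g)M_j\|. \tag{4}$$
The upper bound proves (a), because $\hat S_0-P-Y^i_0\in V_{i+1}$.

For (b), choose $g\in\mathcal E_j$ measurably to minimize $\|F_jg-z\|$; this is possible for large $j$. Let $\psi_j(z)$ be the projection of $g-P$ onto $V_{i+1}^\perp$. Then $\|F_jg-S_j\|\le2e^{-\chi j}$, and $g-\hat S_0$ is the sum of $\psi_j(z)-Y_0^i$ and a vector in $V_{i+1}$ of norm at most $2j$. By (4),
$$\|\psi_j(z)-Y^i_0\|\le e^{\chi_ij+o(j)}\big(Cj^2e^{-\chi j}+2j\,\|M_j|_{V_{i+1}}\|\big)\to0. \qquad∎$$

*Proof of Theorem 1.* For a discrete variable $A$, let $\iota(A\mid\mathcal F)$ be minus the logarithm of the conditional probability of its observed value. For any $\mathcal F$-measurable sub-probability vector $q$, we have Barron's elementary inequality [14],
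$$\Pr\big(\iota(A\mid\mathcal F)>-\log q(A)+z\big)\le e^{-z}.$$
By Borel–Cantelli, for any sequence of such objects indexed by integers $\ell$, almost surely
$$\iota(A\mid\mathcal F)\le-\log q(A)+o(\ell). \tag{5}$$
In particular, extra conditioning raises $\iota$ by at most $o(\ell)$. Also, $\iota=o(\ell)$ if $A$ eventually lies on an $\mathcal F$-measurable list of length $O(\ell)$. The estimates below hold almost surely as $\ell\to\infty$.

Let $\delta=e^{-\ell}$, $Q=[S_0]_\delta$ and $\phi(u)=\iota(Q\mid\mathcal G_{-\lfloor u\ell\rfloor})$. Fix $0\le u<u'$, and put $n=\lfloor u\ell\rfloor$, $n'=\lfloor u'\ell\rfloor$ and $U=X_{-n'+1}^{-n}$. The chain rule gives
$$\phi(u)-\phi(u')=\iota(U\mid\mathcal G_{-n})-\iota(U\mid Q,\mathcal G_{-n}). \tag{6}$$
By (3) and the ergodic theorem,
$$\iota(U\mid Y^i_{-n},\mathcal G_{-n})=\sum_{-n'<t\le-n}\iota(X_t\mid Y^i_t,\mathcal G_t)=(h-\kappa_i)(n'-n)+o(\ell). \tag{7}$$
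The case $i=0$ evaluates the first term on the right of (6). We bound the second term from both sides.

*Step 1. If $u\chi_{i+1}>1$ and $u>0$, then $\iota(Q\mid Y^i_{-n},\mathcal G_{-n})=o(\ell)$.*

Choose $u_0<u$ and a finite $\chi<\chi_{i+1}$ with $u_0\chi>1$. For some $j_0$, the event that Lemma 2(a) holds for all $j\ge j_0$ has positive probability. By the ergodic theorem, for all large $\ell$ its translate occurs at some time $t\in[-n,-u_0\ell]$. Then $S_0$ lies within $e^{-\chi|t|}\le\delta$ of a point computed from $Y^i_t$ and $\mathcal G_t$. By (3), that point is determined by $Y^i_{-n}$ and $\mathcal G_{-n}$. Letting $t$ vary, we get a list of $O(\ell)$ cells containing $Q$. This proves the step.

Under the same condition, (5), the chain rule and (7) give
$$\begin{aligned}\iota(U\mid Q,\mathcal G_{-n})&\ge\iota(U\mid Q,Y^i_{-n},\mathcal G_{-n})-o(\ell)\\&\ge\iota(U\mid Y^i_{-n},\mathcal G_{-n})-\iota(Q\mid Y^i_{-n},\mathcal G_{-n})-o(\ell)\\&=(h-\kappa_i)(n'-n)-o(\ell).\end{aligned}$$

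*Step 2. If $i\ge1$, $u>0$ and $u'\chi_i<1$, then $\iota(U\mid Q,\mathcal G_{-n})\le(h-\kappa_i)(n'-n)+o(\ell)$.*

Fix $\eta>0$. By martingale convergence, there is a grid $\langle\cdot\rangle$ on $W$ with
$$H(X_0\mid\langle Y^i_0\rangle,\mathcal G_0)\le h-\kappa_i+\eta,$$
whose faces $Y^i_0$ hits with probability zero. Put
$$q_t(a\mid c)=(1-\eta)\Pr(X_t=a\mid\langle Y^i_t\rangle=c,\mathcal G_t)+\eta/k .$$
Let $z$ be the center of $Q$, and pick $\chi\in(\chi_i,1/u')$. For large $\ell$, we have $\|z-S_0\|\le e^{-\chi|t|}$ at every time $t$ in the block $U$.

Encode $U$ backwards. For the symbol $X_t$, use $q_t(\cdot\mid\langle\psi_{|t|}(z)\rangle)$, where $\psi$ is the map of Lemma 2(b) translated to time $t$. The product of these factors is a probability vector for $U$, measurable with respect to $Q$ and $\mathcal G_{-n}$.

Choose $j_0$ so that, with probability at least $1-\eta^2$, the maps $\psi_j$ return the correct cell for all $j\ge j_0$ and all $z$ allowed in Lemma 2(b). By the ergodic theorem, the wrong cell is used at most $\eta^2(n'-n)+o(\ell)$ times, and the code length is at most
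$$(n'-n)\big(h-\kappa_i+\eta-\log(1-\eta)+\eta^2\log(k/\eta)\big)+o(\ell).$$
Apply (5) and let $\eta\to0$.

*Step 3. Summation.* For $1/\chi_{i+1}<u<u'<1/\chi_i$, the two steps and (6) give
$$\phi(u)-\phi(u')=\kappa_i(u'-u)\ell+o(\ell).$$
For any $u<u'$, (5) and (6) give $|\phi(u)-\phi(u')|\le(u'-u)\ell\log k+o(\ell)$, so short intervals around the points $1/\chi_i$ are negligible. For $u>1/\chi_1$, Step 1 with $i=0$ gives $\phi(u)=o(\ell)$. Hence
$$\phi(0)/\ell\to\sum_{i=1}^s\kappa_i\Big(\frac1{\chi_i}-\frac1{\chi_{i+1}}\Big)=D .$$

By Bayes' rule, $\Pr(S_0\in c\mid\mathcal G_0)=\int_c\xi_0(f)\,\nu(df)\le C\nu(c)$ for each cell $c$. With (5), this shows that $\phi(0)=-\log\nu(Q)+o(\ell)$.

To pass from cells to balls, note that the ball of radius $\sqrt d\,\delta$ about $S_0$ contains $Q$. The ball of radius $\delta$ is covered by $Q$ and its neighbors. Their total mass exceeds $\ell^2\nu(Q)$ with probability at most $3^d/\ell^2$, so Borel–Cantelli gives the first assertion.

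Finally, only $e^{O(\ell)}$ cells meet $\mathcal K$, so Barron's inequality makes $-\log\nu(Q)/\ell$ uniformly integrable. Entropies at comparable meshes differ by $O(1)$, and the second assertion follows. ∎

### 2.2 Discrete or Fractal

**Theorem 2.** *For every source, the following are equivalent.*

1. *Some causal state has positive probability.*
2. *The distribution $\nu$ is carried by a countable set.*
3. *There is a word of positive probability after which the causal state almost surely takes one of at most $d$ values.*
4. *$C_\mu<\infty$.*

*They hold for a source if and only if they hold for its time reversal. If all word probabilities are rational, or all the $T_a$, $a\in\mathcal A$, are invertible, they are also equivalent to $D=0$.*

Thus the synchronizing words assumed in [3] exist, up to a $d$-fold ambiguity, whenever any causal state has positive probability.

*Proof.* Let $r_*$ be the least rank of $T_w$ over words with $P(w)>0$. Let $K_t$ be the space of vectors annihilated by $T_{X_{t+1}^{t+j}}$ for some $j$. Every word of positive probability eventually occurs, so $K_t$ has codimension $r_*$. Let $Y^*_t$ be $\hat S_t$ modulo $K_t$, and $\kappa_*=I(X_0;Y_0^*\mid\mathcal G_0)$. The argument for (3) applies to $Y^*$, so the chain rule gives
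$$I(X_{-j+1}^0;Y^*_0\mid\mathcal G_0)=j\kappa_*. \tag{8}$$

*1 implies 2.* By ergodicity, the atom was visited at some past time. The present state is its update by a finite word.

*2 implies $\kappa_*=0$.* Given $\mathcal G_0$, the variable $Y_0^*$ is a function of $S_0$. So for any finite set $F$, (8) is at most $\log(|F|+1)+j\,\nu(F^c)\log k$. Divide by $j$, let $j\to\infty$, and then enlarge $F$.

*$\kappa_*=0$ implies 3.* By (8), $Y_0^*$ is independent of the past given the future. It is a function of the two together, so it is a function of the future alone. Take a word $w$ of rank $r_*$ and length $j$. On $\{X_1^j=w\}$ we have $K_0=\ker T_w$, so $Y^*_0$ determines $S_j$. Hence $S_j=\varphi(X_{j+1}^\infty)$ on this event, for some function $\varphi$. But $X_{j+1}^\infty$ is drawn from $S_j$, so almost every value $f$ of $S_j$ satisfies $f\{\varphi=f\}=1$. Such measures are mutually singular, hence linearly independent, and there are at most $d$ of them.

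*3 implies 4.* By (1) and ergodicity, each $f\in\mathcal K$ almost surely emits the word $w$ eventually. By compactness, it does so within some fixed time with probability at least $1/2$. So the time since the last $w$ has an exponential tail, and the word seen since then has finite entropy. That word and one of $d$ values determine $S_0$.

Clearly 4 implies 1, and also $D=0$.

*Reversal.* The reversed process is a source whose causal state is $\xi_0$, since $\xi_0(P(x\,\cdot))$ is the probability, given $\mathcal G_0$, that the past ends in $x$. The mutually singular measures found above span $WT_w$, and almost surely $\xi_j$ is non-zero on at most one of them. By (2) and $\xi_0(P)=1$, the functional $\xi_0$ then takes finitely many values on $\{X_1^j=w\}$. So it has an atom.

*The last claim.* If word probabilities are rational, the $T_a$ are rational matrices in a basis of functions $P(x\,\cdot)$. If $m$ is a common denominator, some $r_*\times r_*$ minor of $T_{X_1^j}$ is at least $m^{-r_*j}$ in absolute value. If the $T_a$ are invertible, then $r_*=d$ and the determinant has a similar exponential lower bound. In both cases $r_*$ singular values decay at finite rates. So $V_{s+1}=K_0$ and $\kappa_*=\kappa_s$. If $D=0$, the formula of Theorem 1 forces $\kappa_s=0$. ∎

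The last claim needs some hypothesis. Consider a point $z=(z_1,z_2)$ in the unit disc. With probability $1/2$, emit $\circ$ and rotate $z$ by an angle $\alpha$. With probability $(2\pm z_1)/8$, emit $\pm$ and move to $(\pm1/(2\pm z_1),0)$. The unnormalized updates are linear in $(1,z)$, and their sum has eigenvalues $1$ and $e^{\pm i\alpha}/2$. Starting from $z=0$ therefore gives a mixing source. For $\alpha/\pi$ irrational, $z$ parametrizes its causal state.

Across a run of $j$ rotations, the map from one post-sign position to the next is injective, with Lipschitz constant at most $|\cos j\alpha|$. Given the positions of the $\circ$'s, the point $z$ thus determines all past signs, each of which has conditional probability at most $3/4$. So $\nu$ has no atoms. By Baire's theorem, we can also arrange that $\sum_j2^{-j}\log(1/|\cos j\alpha|)=\infty$. Then the law of large numbers and Lemma 1(b) make $\Delta(X_1^j)$ decay faster than exponentially. So $s=0$ and $D=0$.

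## 3 Reconstruction by Layered Merging

A *recursive predictor* has a finite state set, a start state, an update rule $R_{t+1}=\tau(R_t,X_{t+1})$, and next-symbol forecasts $q(\cdot\mid r)$. It is thus an HMM with deterministic transitions, like the output of the CSSR algorithm of [3]. Write $|\cdot|_1$ for total variation ($L_1$) distance, and let $J$ be uniform on $\{1,\dots,n\}$, independently of the source. The predictor's *error* and *memory* are
$$\limsup_{n}\ \mathbb E\,\big|q(\cdot\mid R_J)-\Pr(X_{J+1}=\cdot\mid X_{-\infty}^J)\big|_1\qquad\text{and}\qquad\limsup_n\ H(R_J).$$

Our algorithm takes a sample of length $N$, a target error $\delta$, and an integer $\lambda$. It sets
$$\ell=\lceil\log(1/\delta)\rceil,\quad L=\lambda\ell,\quad B=L^2,\quad\gamma=\delta/B^2,\quad\theta=\delta^{\sqrt\lambda}.$$

It first fits a Markov chain $\hat p$ of order $L$, which predicts well but remembers too much. It then compresses the chain one layer at a time, as in the learning of acyclic automata [15]. A state in layer $t$ is a set of words of length $t$. For any such set $c$, write $\hat p(c)$ for the probability that $X_1^t\in c$, and $\hat p_c$ for the conditional law of $X_{t+1}^{B+L}$. Conditional laws on null events are taken to be uniform.

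```
Algorithm MERGE(sample, δ, λ)

I. Estimation
     count the words of length L+1
     p̂ ← the order-L chain with these conditional frequencies,
          its initial context drawn from the empirical distribution

II. Merging
     layer 0 ← one state, holding the empty word
     for t = 1, ..., B−1
        for each state r of layer t−1 and each symbol a
           c ← { xa : x in r }                        (a candidate)
           if p̂(c) < θ
              put c in the single spare state of layer t
           else if layer t has a founder c′ with |p̂_c − p̂_c′|₁ ≤ γ
              put c in the state of the first such c′
           else
              create a state, with founder c
           τ(r,a) ← the state which received c
     q(·|r) ← the first-symbol marginal of p̂_r, for every state r

III. Recurrence
     launch a new copy of the layered machine every B−L steps
     forecast with the copy whose age lies in [L, B−1]
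```

**Figure 1.** Pseudo-code for MERGE.

Phase III yields one finite recursive predictor. Its state consists of a clock, the state of the forecasting copy, and the state of at most one younger copy. Forecasts during the first $L$ steps are arbitrary.

### 3.1 Time Complexity

Phase I takes $O(N+k^{L+1})$ arithmetic operations. In Phase II, sets of words need not be stored. For each candidate we keep its joint probability with each value of the last $L$ symbols. Because $\hat p$ has order $L$, the distance between two forecasts equals the distance between their first $L$ symbols. Each forecast and each comparison therefore costs $O(Lk^{L+1})$.

A layer has at most $k(1+1/\theta)$ candidates, and $1/\theta\le k^{L/4}$ once $\lambda\ge36$. So Phase II costs $O(k^{2L})$, and tabulating Phase III costs no more. For the sample sizes considered below, the total is $O(N)$.

## 4 Convergence and Memory

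The guarantee rests on three hypotheses.

1. The process is stationary, ergodic and of finite rank.
2. $\lambda_0\le\lambda\le\ell$, where $\lambda_0$ is a constant depending on the source.
3. $N\ge k^{4L}$.

For fixed $\lambda$, the third asks for a sample polynomial in $1/\delta$. The choice $\lambda=\lceil\log\ell\rceil$ needs no knowledge of the source, and meets the second for all small $\delta$, at the price of a slowly growing exponent.

**Theorem 3.** (a) *For every source, a recursive predictor with error at most $\delta$ has memory at least $H_\delta-C$.*

(b) *Under hypotheses 1–3, with probability tending to one as $\delta\to0$, MERGE returns a predictor with error at most $\delta$ and memory at most $H_\delta+C\log\log(1/\delta)$.*

*Consequently, the least memory needed for error $\delta$ is $(D+o(1))\log(1/\delta)$.*

We use two standard facts about laws $\mu,\mu'$ on words. First, $|\mu-\mu'|_1$ is at most the sum, over positions, of the $\mu$-mean distance between their next-symbol forecasts. Second, for any partition of the prefixes of a given length into sets $c$,
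$$\sum_c\mu(c)\,|\mu_c-\mu'_c|_1\le2|\mu-\mu'|_1. \tag{9}$$

*Proof of (a).* Running the predictor forward from $R_J$ gives a law for the next $d$ symbols. By the first fact, its mean distance from the law given by $S_J$ is at most $2d\delta$, for large $n$.

Words of length $d$ determine an element of $W$. Indeed, the subspaces vanishing on all words of length at most $j$ shrink strictly with $j$ until they reach zero. Applying a linear left inverse of the restriction map, we obtain a function $\tilde S$ of the predictor's state with
$$\mathbb E\,\|S_J-\tilde S(R_J)\|\le C\delta. \tag{10}$$
The offset between the grid cells of $S_J$ and $\tilde S(R_J)$ is thus a lattice vector of bounded mean length, and so has bounded entropy. Since $S_J$ has law $\nu$, we get $H(R_J)\ge H_\delta-C$. ∎

*Proof of (b).* We take $\delta$ small and $\lambda_0$ large, and assume without loss that $\rho\ge k^{-1/2}$.

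*Estimation.* The operator $T=\sum_aT_a$ is the shift on measures, so its powers are bounded on $W$. By (1) and ergodicity, it fixes only multiples of $P$. Hence $I-T$ is invertible on the measures of mass zero, and the partial sums of $\sum_gT^g$ are bounded there.

The covariance between two occurrences of $x$ separated by a gap $g$ is $\big((PT_x-P(x)P)T^g\big)(x)$. So the frequency of each word of length $L+1$ has variance at most $CL/N$. By hypothesis 3, the $L_1$ error of all these frequencies has mean at most $C\sqrt L\,k^{-L}$. With probability tending to one it is at most $\rho^L$, and we work on this event.

Let $p$ be the true law of $X_1^{B+L}$. By the first fact, (9) and Lemma 1,
$$|p-\hat p|_1\le CB\rho^L\le\theta\gamma/8. \tag{11}$$
The last inequality holds because $\rho^L\le\delta^{\lambda\log(1/\rho)}$, while $\theta\gamma=\delta^{\sqrt\lambda+1}/B^2$ and $B\le\ell^4$.

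*Number of states.* By (9) and (11), every founder $c$ has $|p_c-\hat p_c|_1\le\gamma/4$. So the true forecasts $p_c$ of the founders in one layer are more than $\gamma/2$ apart. They are restrictions of elements of $W$, and so lie in a normed space of dimension at most $d$. Comparing volumes,
$$\text{a ball of radius } z \text{ contains at most } (1+4z/\gamma)^d \text{ of them.} \tag{12}$$
Each layer therefore has at most $n_{\max}=1+(1+4/\gamma)^d$ states. Its spare state has $\hat p$-mass at most $kn_{\max}\theta\le\gamma/2$.

*Error.* Write $R_t$ for the state of the layered machine after reading $X_1^t$. Let $\mu_t$ be the law obtained by generating $t$ symbols from the machine's own forecasts, and the remainder from $\hat p_{R_t}$. Then $\mu_0=\hat p$.

By induction on $t$, the machine generates each candidate $c=ra$ with probability $\hat p(r)q(a\mid r)=\hat p(c)$. The laws $\mu_{t-1}$ and $\mu_t$ agree on the first $t$ symbols. They continue with $\hat p_c$ and $\hat p_{r(c)}$ respectively, where $r(c)$ is the state which received $c$. Outside the spare state, both of these forecasts lie within $\gamma$ of the founder's. So
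$$|\mu_t-\mu_{t-1}|_1=\sum_c\hat p(c)\,|\hat p_c-\hat p_{r(c)}|_1\le3\gamma .$$
Summing and using (11), we get $|\mu_t-p|_1\le4B\gamma$. Now apply (9) to the partition into single words, and then Lemma 1. For $L\le t<B$, with $S_t$ restricted to $X_{t+1}^{B+L}$,
$$\mathbb E\,|S_t-\hat p_{R_t}|_1\le8B\gamma+C\rho^L\le9\delta/B. \tag{13}$$
By stationarity this holds for every copy launched in Phase III. So the error is at most $\delta$.

*Memory.* By (13), $|S_t-\hat p_{R_t}|_1\le\delta$ except with probability $9/B$. When this holds, either $R_t$ is the spare state, or its founder's true forecast lies within $C\delta$ of a point determined by $[S_t]_\delta$. By (12), this leaves $O(B^{2d})$ possibilities. Therefore
$$H(R_t)\le H_\delta+O(\log B)+(9/B)\log n_{\max}.$$
The clock adds at most $\log B$. The younger copy is present for a fraction $L/(B-L)$ of the time, and adds at most that fraction of $\log n_{\max}$. Since $\log n_{\max}=O(\ell)$ and $\log B=O(\log\ell)$, the bound follows.

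The last sentence of the theorem now follows from Theorem 1. ∎

## 5 Comparison with Previous Methods

### 5.1 Variable-Length Markov Models

A variable-length Markov model [16] has a finite set of *contexts*, such that each history ends in exactly one of them. It is recursive if the context and the next symbol determine the next context. The even process, which has finitely many causal states but no finite set of sufficient contexts, was used in [3] to show the advantage of causal states. When the causal states are fractal, the advantage appears in the growth rate of memory.

**Proposition 4.** *If a source has $\chi_1<\infty$, every recursive variable-length Markov model with error at most $\delta$ has memory at least $(h/\chi_1-o(1))\log(1/\delta)$.*

*Proof.* Let $c$ be the context at time 0. Since $P^c=\mathbb E[S_0\mid c]$, inequality (10) gives $\mathbb E\|S_0-P^c\|\le C\delta$. By Lemma 1(b), $\mathbb E\,\Delta(c)\le C\delta$.

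Kingman's theorem and the Shannon–McMillan–Breiman theorem, applied backwards in time, give almost surely
$$\Delta(X_{-j+1}^0)=e^{-\chi_1j+o(j)},\qquad P(X_{-j+1}^0)=e^{-hj+o(j)} .$$
Also $\Delta$ never vanishes, as $\chi_1<\infty$. So for any $\eta>0$, with probability tending to one, $c$ has length at least $(1-\eta)\log(1/\delta)/\chi_1$, and
$$-\log P(c)\ge(1-2\eta)(h/\chi_1)\log(1/\delta).$$
The memory is the mean of $-\log P(c)$. ∎

Theorem 1 gives $D\le h/\chi_1$, with equality only if $\kappa_1=h$. The ratio can be arbitrarily large. Take a binary chain which flips with probability $a$, observed with error probability $b$, where $0<a,b<1/2$. Then $d=2$, so $D\le1$. Taking determinants,
$$\chi_1=-2h-\log\big((1-2a)\,b(1-b)\big).$$
As $a\to0$ and $b\to1/2$, we have $h\to\log2$ and $\chi_1\to0$.

### 5.2 Dimension Estimates

Marzen and Crutchfield [6] related the cost of nearly optimal predictive features to fractal dimension. Jurgens and Crutchfield [7, 8] named the information dimension of the causal states the statistical complexity dimension. They proposed computing it from a Lyapunov dimension, corrected by an "ambiguity rate".

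Theorem 1 shows that this dimension always exists. If the updates are invertible, then $\kappa_s=h-H(X_0\mid S_0)$, and the subtracted term is the ambiguity rate. When $s=1$, we thus have $D=(h-H(X_0\mid S_0))/\chi_1$. With several exponents, the intermediate informations $\kappa_i$ enter as well.

The form of our formula, and the idea of treating one exponent at a time, come from Ledrappier and Young [17]. The closest theorems are those of Feng [18], for affine maps driven by an ergodic process, and of Rapaport [19] and Ledrappier and Lessa [20], for projective actions of independent invertible matrices. Causal-state updates fall outside both settings: they are projective, may be singular, and are driven by the dependent sequence they predict.

### 5.3 Other Estimators

CSSR aims at the exact machine, and its guarantee requires that machine to be finite. Spectral methods [21] and compression-based predictors [22] can be accurate for HMMs with infinitely many causal states, but do not minimize the entropy of a recursive state. Feng and Meng [23] construct finite-state observers for a given HMM. MERGE is given no model, and comes within $O(\log\log(1/\delta))$ of the optimal memory for each individual source. In exchange, the exponent in its sample size depends on the source and may be large.

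## 6 Conclusion

The causal states of an ergodic finite-rank source have an exact dimension, determined by how quickly the source forgets and by how much each surviving component of the state says about the last symbol. For rational or invertible sources, the dimension vanishes precisely when the statistical complexity is finite. It is also the rate at which the state entropy of the best recursive predictor grows under total-variation error, and this rate can be attained from data in linear time.

We leave two problems open. (1) Logarithmic loss weights rare futures more heavily than total variation does, and we have not determined the corresponding rate for general finite-rank sources. (2) We have measured memory by entropy. The least *number* of states depends on atypical histories too, and identifying its exponent would seem to require a multifractal version of Theorem 1.
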